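# When Everyone Can Be Right: A Tight Threshold for Sequential Learning on Arbitrary Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential decision-making on a given graph. Each node receives a noisy signal, hears the one-bit guesses of its earlier neighbors, and announces a guess of its own. The best topologies are known to leave only $\Theta(\log n)$ nodes wrong. We ask which topologies allow the fraction of wrong nodes to vanish at all. The difficulty is that one bit must serve all descendants of a node, and their needs conflict.

We define the rank of a node by counting disjoint forks, that is, pairs of long merging paths, among its ancestors. On every graph in which almost all nodes have rank $\omega(\log n/\log\log n)$, there are algorithms with $o(n)$ wrong nodes. Only $o(n)$ nodes have to be planted, and the rest may be selfish. This threshold is exact. For every constant $A$, there are graphs in which almost all nodes have rank at least $A\log n/\log\log n$, yet every choice of algorithms leaves $\Omega(n)$ nodes wrong in expectation. We also show that no algorithm makes the failure probability of a node smaller than exponential in its rank. Consequently, if almost every node can separately be given failure probability $n^{-c}$, then almost all nodes can be right together.

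## 1 Introduction

People who decide one after another learn from the choices that they see. When everyone sees everything, this ends in an information cascade, which is wrong with constant probability [4, 6]. Wan, Xia, Li and Moscibroda [23] placed the process on a graph and showed that, on the best topology, $\Theta(\log n)$ of the $n$ nodes are wrong in expectation. For a topology that is given, they describe the optimal algorithms through a non-constructive scheme, which they solve for complete graphs. They also ask where a designer should put *plant nodes*, which give up their own accuracy to inform others.

This leaves a basic question. Given a graph and an order, can all but a vanishing fraction of the nodes be right?

A directed path shows what is at stake. It can *carry* an earlier guess, if every node copies its predecessor. It can instead run a *test*, if its last node announces the AND of the signals along it. A positive test is rare, but it is strong evidence. With one bit per node, a path cannot do both, and a path alone never learns [10, 14]. When two long paths merge in a *fork*, one can carry while the other tests. A node with many forks among its ancestors can therefore learn, provided that the whole network works for it.

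For a population, this argument breaks down. The path on which one node wants a test may be the path that carries everything another node knows. A graph with many branches can pose this conflict at every fork.

In this paper, we determine how many forks overcome all such conflicts. The *rank* of a node is the number of disjoint forks among its ancestors, or infinity if some ancestor hears many neighbors.

- On every graph, the nodes of rank at least $C\log n/\log\log n$ can be served simultaneously, apart from $\varepsilon n$ exceptions. Only the exceptions and the nodes of lower rank need to be planted (Section 4).
- Under any algorithms, a node of rank $r$ fails with probability at least $e^{-O(r+1)}$. Unbounded rank is therefore necessary. Moreover, polynomially small failure for each node separately implies $o(n)$ wrong nodes for the population (Section 5).
- No constant multiple of $\log n/\log\log n$ guarantees $o(n)$ wrong nodes. In particular, there are bounded-degree graphs on which almost every node can learn, but a constant fraction must be wrong (Section 6).

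We do not classify the graphs whose ranks are unbounded but below the threshold. Section 6 shows that rank alone cannot do so.

## 2 Related Work

The closest results concern particular topologies. Cover [9] tested for long runs of signals to learn with four memory states. Koplowitz [14] showed that three states suffice and two do not. Drakopoulos, Ozdaglar and Tsitsiklis [10] proved that cooperating nodes with bounded signals can learn if each hears its last two predecessors, but not if each hears only the last one. In our terms, node $i$ has rank $\Theta(i)$ in the first graph and $0$ in the second. Tay, Tsitsiklis and Win [21] study trees of bounded height with a single deciding node.

For selfish nodes, Acemoglu et al. [1] characterize learning when signals are unbounded. Our Claim 3.2 is their imitation argument. With bounded signals, learning has been obtained from nodes that reveal their signals [16, 18], from special networks [8, 20], and from favorable or random orders [2, 3, 11, 15]. Choosing the best order is NP-hard [22]. We know of no earlier criterion that applies to an arbitrary graph with an arbitrary fixed order.

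Our tests follow Cover, and we combine them as in the Tribes function of Ben-Or and Linial [5]. The lower bound uses width-two branching programs [7], Razborov's encoding proof [17] of Håstad's switching lemma [12], and a special case of a lemma of Hegedűs [13]. Srinivasan [19] applied that lemma to the problem of distinguishing biased coins. We prove the versions that we need.

## 3 Preliminaries

We use the model of [23]. The nodes of a graph $G$ decide in the order $1,\dots,n$. Every edge is directed from its earlier endpoint, the *parent*, to its later one. The ground truth $b\in\{0,1\}$ is uniform. Given $b$, the signals $s_v$ are independent, and each equals $b$ with a fixed probability $p\in(1/2,1)$. Node $v$ applies an algorithm $L_v$ to $s_v$ and the outputs of its parents, and outputs a bit $c_v$.

Write $\mathcal E_v=\Pr[c_v\ne b]$. We consider two optima over all algorithms:
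$$\mathcal E^*_G=\min\sum_v\mathcal E_v,\qquad e(v)=\min\mathcal E_v .$$
Randomization improves neither, since the coins can be fixed by averaging. A *selfish* node minimizes its own failure probability given the earlier algorithms, and breaks ties arbitrarily.

Every node counts as its own ancestor and descendant. Disjoint means node-disjoint. Logarithms are natural, and constants may depend on $p$.

**Definition 3.1.** Let $\ell\ge2$. An *$\ell$-path* is a directed path with $\ell$ nodes. An *$\ell$-fork* consists of a *root* and two disjoint $\ell$-paths, its *arms*, that end at parents of the root. The first nodes of the arms are its *starts*. The *rank* $r_\ell(v)$ is $\infty$ if some ancestor of $v$ has more than $\ell$ parents. Otherwise it is the largest number of disjoint $\ell$-forks among the ancestors of $v$.

The rank is nonincreasing in $\ell$. Put $B=\ell^{\ell+1}$. When in-degrees are at most $\ell$, at most $B$ nodes reach a given node in at most $\ell$ steps.

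Given $\varepsilon\in(0,1/2)$, put $N=\lceil p^{-\ell}\log(1/\varepsilon)\rceil$ and take $\ell$ so large that
$$\ell N(1-p)^\ell\le\varepsilon,\qquad \Pr[\mathrm{Bin}(\ell,\tfrac12)<\ell/4]\le\varepsilon,\qquad e^{-\ell(p-1/2)^2/2}\le\varepsilon. \tag{1}$$
By Hoeffding's inequality, the majority of $\ell/4$ or more signals is then wrong with probability at most $\varepsilon$.

Under given algorithms, a node is *accurate* if its failure probability is at most $\varepsilon$. It is *served* if it has an accurate ancestor.

**Claim 3.2.** Fix algorithms $L$. If the nodes unserved under $L$ run $L$ and all other nodes are selfish, then every selfish node has failure probability at most $\varepsilon$.

*Proof.* Ancestors of unserved nodes are unserved, so these nodes behave as under $L$. We use induction on the served nodes $v$. If $v$ has a served parent, it could copy that parent. Otherwise $v$ is accurate under $L$ and its parents behave as under $L$, so it could run $L_v$. ∎

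A *probe* is a node whose output is the AND of $\ell$ signals. A *relay* outputs the OR of some of its parents, each of which is a probe, a relay, or a copy of one.

**Claim 3.3.** Suppose that in-degrees are at most $\ell$. If at least $N$ probes feed a relay $w$, directly or through other relays, and all probes feeding $w$ use disjoint sets of signals, then $w$ is served.

*Proof.* Among $w$ and the relays feeding it, take the earliest one fed by at least $N$ probes. It is fed by at most $\ell N$ probes. It fails with probability at most $(1-p^\ell)^N\le\varepsilon$ if $b=1$, and at most $\ell N(1-p)^\ell\le\varepsilon$ if $b=0$. ∎

Call a set $I$ of ancestors of $z$ *final* if it contains $z$ and every ancestor of $z$ that has a parent in $I$. The set of all ancestors of $z$ is final. So is the *interval* $I(x,z)$ of nodes that are both descendants of $x$ and ancestors of $z$, where $x$ is an ancestor of $z$.

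A *$g$-fan on $I$* is a family of $g$ disjoint $\ell$-paths, called *legs*, with the following property. From the last node of each leg there is a nontrivial path to $z$ whose later nodes lie in $I$ and on no leg. The legs themselves need not lie in $I$.

**Lemma 3.4** (proof in Appendix A.1). If $g$ disjoint $\ell$-forks have their roots in a final set $I$, then there is a $g$-fan on $I$.

## 4 Algorithms for Arbitrary Topologies

In this section, we prove our main result.

**Theorem 4.1.** For every $\varepsilon>0$ there are $\ell$, $C$ and $n_0$ such that the following holds for every graph $G$ with $n\ge n_0$ nodes. Let $n_{\rm low}$ be the number of nodes with
$$r_\ell(v)<C\,\frac{\log n}{\log\log n}.$$
One can prescribe algorithms for at most $n_{\rm low}+\varepsilon n$ plant nodes so that, if all other nodes are selfish, each selfish node fails with probability at most $\varepsilon$. In particular, $\mathcal E^*_G\le n_{\rm low}+2\varepsilon n$.

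Forks can lie in series or in parallel. Many forks in series let us give disjoint parts of the graph to different groups of descendants. Many forks in parallel let us place tests at random, because a short route is unlikely to be cut. We first define a depth that separates these two cases.

### 4.1 Tokens and depth

Let $H$ be the subgraph induced by the nodes of finite rank. It is closed under taking ancestors, and its in-degrees are at most $\ell$.

We define a set $T(u)$ of *tokens* for each $u\in H$, in order. Let $T^-(u)$ be the union of $T(x)$ over the parents $x$ of $u$. For every $\ell$-fork rooted at $u$ with neither start in $T^-(u)$, node $u$ *creates* both starts as tokens. The set $T(u)$ consists of $T^-(u)$ and the created tokens. Every fork among the ancestors of $v$ has a start in $T(v)$, so $|T(v)|\ge r_\ell(v)$.

A node $u$ is *marked* if $T(u)$ is nonempty and differs from $T(x)$ for every parent $x$. Every creator of tokens is marked. An unmarked node with tokens has a parent with the same tokens, and we fix one as its *guide*. Following guides from $u$ leads to a marked node $\pi(u)$. For marked $u$, put $\pi(u)=u$.

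The *skeleton* is the graph on the marked nodes with an edge $\pi(x)\to u$ whenever $x$ is a parent of $u$ that has tokens. Its in-degrees are at most $\ell$. Let $m(u)$ be the number of skeleton ancestors of $u$. By induction, every token of $v$ is created by a skeleton ancestor of $\pi(v)$. A node creates at most $B$ tokens, so if $v$ has tokens then
$$r_\ell(v)\le B\,m(\pi(v)). \tag{2}$$

The *depth* of $u$ is the largest number of marked nodes on a path ending at $u$. It is nondecreasing along edges, and it bounds the number of nodes on any skeleton path ending at $u$.

The first lemma finds tests along any path with many marked nodes.

**Lemma 4.2** (proof in Appendix A.2). For every $g$ there is $\Gamma=\Gamma(g,\ell)$ with the following property. If a path in $H$ from $x$ to $z$ has at least $\Gamma$ marked nodes other than $x$, then there is a $g$-fan on $I(x,z)$.

The second lemma places almost all deep nodes below such paths, with disjoint intervals. It is the source of the threshold. Put $R=\lceil4\log n/\log\log n\rceil$.

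**Lemma 4.3** (proof in Appendix A.3). Let $W\ge1$ and $\theta\ge0$ be integers, and let $n\ge16$. There is a family of paths in $H$, each with exactly $W$ marked nodes after its first node, such that:

1. the intervals between their endpoints are disjoint and contain only nodes of depth greater than $\theta$;
2. all but $n\log\log n/\sqrt{\log n}$ of the nodes of depth greater than $\theta+R(W+1)$ descend from the last node of one of the paths.

The third lemma serves the shallow nodes. Its second part lets deeper nodes still use them for tests.

**Lemma 4.4** (proof in Appendix A.4). For every $\eta\in(0,1)$ there is $C_1=C_1(\eta,\ell,N)$ with the following property. Let $D\ge1$ and $\theta\le D$ be integers, and call a node of $H$ *shallow* if its depth is at most $\theta$. One can randomly choose a set of shallow *busy* nodes, and algorithms for them, such that, whatever the other nodes do:

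1. every shallow node of rank at least $C_1D$ is served with probability at least $1-\eta$;
2. every shallow node is both busy and unserved with probability at most $\eta$.

Here the probabilities refer to the choice of algorithms, which is made before the signals are drawn.

### 4.2 Proof of Theorem 4.1

Assume $\varepsilon<1/2$ and take $\ell,N$ as in (1). Choose $g$ with $\Pr[\mathrm{Bin}(g,(2\ell)^{-\ell})<N]\le\varepsilon$. Put
$$\eta=\frac{\varepsilon}{g\ell},\quad Q=\lceil2/\eta\rceil,\quad W=Q\,\Gamma(g,\ell),\quad \Delta=R(W+1),\quad D=\lceil1/\varepsilon\rceil\Delta .$$
Then $D=O(\log n/\log\log n)$. By the pigeonhole principle, some $\theta\in\{0,\Delta,\dots,D-\Delta\}$ leaves at most $\varepsilon n$ nodes with depth in $(\theta,\theta+\Delta]$.

We choose the algorithms at random, with independent coins in steps 1–3.

1. Apply Lemma 4.4 to the nodes of depth at most $\theta$.
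2. Cut each path of Lemma 4.3 into $Q$ consecutive subpaths, each with $\Gamma$ marked nodes after its first node. Pick one uniformly, say from $x$ to $z$. Take a $g$-fan on $I(x,z)$ from Lemma 4.2. The nodes of $I(x,z)$ on no leg of this fan are *reserved* for it.
3. Each node of $H$ that has a parent draws, with probability $1/2$, a *pointer* to a uniformly random parent. A node of $H$ is *free* if it is neither busy nor reserved. A free node without a pointer outputs its signal. A free node with a pointer outputs the AND of its signal and the output of the indicated parent.
4. A leg is *lit* if all its nodes are free, its first node has no pointer, and every other node points to its predecessor on the leg. The last node of a lit leg is a probe. A reserved node outputs the OR of those parents that are reserved for the same fan or end one of that fan's lit legs.
5. A node outside $H$ outputs the majority of its free parents that have no pointer, with ties broken by its own signal.

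A node lies in the interval of at most one path of Lemma 4.3, and in the intervals of at most two of that path's subpaths. It is therefore reserved with probability at most $2/Q\le\eta$. Reserved nodes are not shallow.

Call a node of $H$ *spoiled* if it is neither free nor served. By the above and Lemma 4.4, each node is spoiled with probability at most $\eta$. We now consider three kinds of nodes.

*Nodes outside $H$.* Such a node has an ancestor $w\notin H$ whose parents all lie in $H$. This $w$ has more than $\ell$ parents, and we fix $\ell$ of them. With probability at least $1-\ell\eta\ge1-\varepsilon$, none of these is spoiled. Then either one is served, and so is $w$, or all are free. By (1), at least $\ell/4$ of them have no pointer, except with probability $\varepsilon$. If they are also free, then $w$ is accurate. So $w$ is served with probability at least $1-2\varepsilon$.

*Deep nodes.* Fix a path of Lemma 4.3 and condition on its chosen subpath, which ends at $z$. A node on one of the legs can be reserved only for a different fan, so it is still spoiled with probability at most $\eta$. With probability at least $1-g\ell\eta=1-\varepsilon$, no node on the legs is spoiled. Then either one is served, and so is $z$, or all are free.

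Each leg has the pointers required in step 4 with probability at least $(2\ell)^{-\ell}$, independently of the other legs. At least $N$ legs have them, except with probability $\varepsilon$. Every lit leg feeds $z$, so Claim 3.3 applies. Thus $z$ is served with probability at least $1-2\varepsilon$. For large $n$, Lemma 4.3 shows that this accounts for all but $\varepsilon n$ nodes of depth greater than $\theta+\Delta$.

*Shallow nodes.* Those of rank at least $C_1D$ are served with probability at least $1-\eta\ge1-\varepsilon$.

Choose $C$ with $C\log n/\log\log n\ge C_1D$ for all large $n$. Counting also the nodes with depth in $(\theta,\theta+\Delta]$, the expected number of unserved nodes is at most $n_{\rm low}+4\varepsilon n$. Fix an outcome that achieves this bound, plant the unserved nodes, and apply Claim 3.2. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

## 5 General Lower Bound

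In this section, we show that rank also limits what a single node can achieve.

**Theorem 5.1.** For every $\ell\ge2$ there is $C_\ell$ such that every node of every graph satisfies
$$e(v)\ge\exp\bigl(-C_\ell\,(r_\ell(v)+1)\bigr).$$
Conversely, if $\ell$ and $N$ satisfy (1) and $r_\ell(v)\ge N$, then $e(v)\le\varepsilon$.

We treat outputs as functions of the signals over $\mathbb F_2$. A *chain* is a function of the form
$$\beta_1+\alpha_1\bigl(\beta_2+\alpha_2(\cdots+\alpha_{k-1}\beta_k)\bigr),$$
where $k$ is arbitrary and each $\alpha_i$ and $\beta_i$ depends on at most $B$ variables. Different terms may share variables. The complement of a chain is a chain. Let $\mu_y(f)$ be the probability that $f=1$ when the variables are independent and each equals $1$ with probability $y$.

**Lemma 5.2** (proof in Appendix B.1). In a graph with in-degrees at most $\ell$ and no $\ell$-fork, every output is a chain, under any deterministic algorithms.

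**Lemma 5.3** (proof in Appendix B.2). There is $C'=C'(\ell,p)$ such that every product $f$ of $q\ge1$ chains with $\mu_p(f)\ge2^{-q}$ satisfies $\mu_{1-p}(f)\ge2^{-C'q}$.

*Proof of Theorem 5.1.* Let $r=r_\ell(v)$ be finite, fix deterministic algorithms, and delete all nodes that are not ancestors of $v$. Let $X$ be the node set of a maximum family of disjoint $\ell$-forks. Then $G-X$ has no $\ell$-fork. Let $Z$ consist of $v$, $X$ and the parents of the nodes in $X$. Its size $q$ is at most $(2\ell+1)(\ell+1)r+1$.

If $\Pr[c_v=1\mid b=1]<1/2$, then $\mathcal E_v\ge1/4$. Otherwise some pattern $\xi\in\{0,1\}^Z$ with $\xi_v=1$ is output with probability at least $2^{-q}$ when $b=1$. By induction along the order, the nodes of $Z$ output $\xi$ exactly when the following $q$ conditions hold:

- each $u\in Z\setminus X$ outputs $\xi_u$ when the outputs of $X$ are frozen to their values in $\xi$;
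- each $u\in X$ outputs $\xi_u$ when $L_u$ is applied to $s_u$ and to the values of its parents in $\xi$.

Conditions of the first kind are chains by Lemma 5.2. Those of the second kind depend on one signal. By Lemma 5.3, $\xi$ has probability at least $2^{-C'q}$ when $b=0$. Hence $\mathcal E_v\ge2^{-C'q-1}$.

For the converse, suppose first that an ancestor of $v$ has more than $\ell$ parents. Let the parents reveal their signals, and let that ancestor take their majority. Otherwise Lemma 3.4 gives an $N$-fan on the ancestors of $v$. Turn its legs into probes and the other ancestors into relays, and use Claim 3.3. In both cases $v$ is served, and Claim 3.2 gives $e(v)\le\varepsilon$. ∎

Thus $\mathcal E^*_G=o(n)$ requires that, for all fixed $\ell$ and $K$, all but $o(n)$ nodes have $r_\ell(v)\ge K$. Together with Theorem 4.1, the lower bound also gives a statement that does not mention forks.

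**Corollary 5.4.** Suppose that all but $o(n)$ nodes satisfy $e(v)\le\exp(-\omega_n\log n/\log\log n)$, where $\omega_n\to\infty$. For example, suppose that $e(v)\le n^{-c}$ for a constant $c>0$. Then $\mathcal E^*_G=o(n)$, and this is achieved by $o(n)$ plant nodes among selfish nodes.

*Proof.* Fix $\varepsilon$ and take $\ell$ and $C$ from Theorem 4.1. Theorem 5.1 gives $n_{\rm low}=o(n)$. Now let $\varepsilon\to0$ slowly. ∎

## 6 Optimality of the Threshold

We now construct graphs on which the conflict between carrying and testing cannot be resolved.

**Theorem 6.1.** For every $A>0$ there is $c>0$ such that the following holds for all large $n$, with $K=\lceil A\log n/\log\log n\rceil$. There is a graph $G$ on $n$ nodes, with in-degrees at most $2$ and out-degrees at most $3$, in which all but $o(n)$ nodes have $r_K(v)\ge K$, and yet $\mathcal E^*_G\ge cn$.

By Theorem 5.1, all but $o(n)$ nodes of this graph have $e(v)=o(1)$.

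### 6.1 The construction

Put $a=\lceil4A\rceil$, $M=\lceil K^{2/a}\rceil$ and $k=1+\lceil2M\log K\rceil$.

A *gadget* has a directed path, its *trunk*, made of segments $0,1,\dots,k$ of $K$ nodes each. Let $x_i$ be the last node of segment $i$. For $1\le i\le k$, the gadget also has an *exit* $i$, whose parents are $x_{i-1}$ and $x_i$. This exit is the root of a $K$-fork whose arms are segments $i-1$ and $i$.

Arrange gadgets in a $k$-ary tree with $K$ levels. Every exit above the last level is the only parent of the first trunk node of a new gadget. The exits of the last level are the *leaves*. Since $K\log K\sim A\log n$, the number $Z$ of nodes used so far satisfies
$$\log Z\le(2/a+o(1))K\log K\le(1/2+o(1))\log n.$$

Choose a random leaf by taking, independently at each level, exit $i$ with probability
$$w_i=\tfrac1M\bigl(1-\tfrac1M\bigr)^{i-1}\quad(i<k),\qquad w_k=\bigl(1-\tfrac1M\bigr)^{k-1}\le K^{-2}.$$
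To a leaf chosen with probability $\omega$, attach a path of $\lfloor(n-Z)\omega\rfloor$ *followers*. Leave the at most $Z$ remaining nodes isolated. Every follower has one $K$-fork per level among its ancestors, and these forks are disjoint. So $r_K(v)\ge K$ for all but $o(n)$ nodes.

### 6.2 Proof of Theorem 6.1

Fix deterministic algorithms. A trunk node with a parent is *noisy* unless it always copies or always negates that parent.

A noisy node erases the past with constant probability. To see this, generate its signal as a fresh fair bit with probability $2(1-p)$, and as $b$ otherwise. There are two possibilities.

- The node ignores its parent for some value of its signal. Consider the event that the signal is fresh and has that value.
- The node outputs the XOR of its parent and its signal, possibly negated. Consider the event that the signal is fresh.

In either case the event has probability at least $1-p$ and is independent of $b$ and of the other signals. Given this event, so is the output of the node.

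In each gadget, let $j$ be the segment containing the first noisy node, with $j=\infty$ if there is none. Call exit $i$ *neutral* if $i<j$, a *gain* if $i=j$, and a *loss* if $i>j$.

Follow the exits to a random leaf. With probability at least $1-1/K$, exit $k$ is never taken. Consider the levels at which $j<k$ and the chosen exit is not neutral. Given the earlier ones, each is a gain with probability at most $1/M$. The probability that $a$ consecutive such levels are all gains is therefore at most $KM^{-a}\le1/K$.

Hence, with probability at least $1-2/K$, fewer than $a$ gains occur after the last loss, or in total if there is no loss. Call such leaves *typical*. They have at least $(1-2/K)(n-Z)-Z=(1-o(1))n$ followers.

Let $v$ follow a typical leaf. At a neutral exit $i$, the output of $x_i$ is determined by that of $x_{i-1}$. We can therefore delete the edge from $x_i$ to the exit without changing any output.

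If there is a loss on the way to $v$, let $u$ be the first noisy node in the gadget of the last loss. It lies at or before both parents of that exit. Condition on the erasing event at $u$. We may then delete the edge into $u$ and regard $u$ as running a randomized algorithm.

In the resulting graph, at most $a$ ancestors of $v$ have two parents, so $r_2(v)\le a$. Theorem 5.1 gives
$$\mathcal E_v\ge(1-p)\,e^{-C_2(a+1)}.$$
Summing over the followers of typical leaves proves the theorem. ∎

**Corollary 6.2.** Let $k(n)\ge2$ be an integer function. The following are equivalent.

1. Every family of graphs in which all but $o(n)$ nodes have $r_{k(n)}(v)\ge k(n)$ satisfies $\mathcal E^*_G=o(n)$.
2. $k(n)\log\log n/\log n\to\infty$.

*Proof.* Recall that rank is nonincreasing in $\ell$. Theorem 4.1 then shows that 2 implies 1. If 2 fails, there is an $A$ with $k(n)\le A\log n/\log\log n$ for infinitely many $n$, and Theorem 6.1 refutes 1. ∎

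## 7 Conclusion

A single node can learn exactly when its rank is unbounded. For a population on an arbitrary topology, rank guarantees learning exactly when it grows faster than $\log n/\log\log n$. Above this threshold, a vanishing fraction of plant nodes is enough.

Several questions remain open.

- What is the weakest bound on $e(v)$ under which Corollary 5.4 holds? Theorem 6.1 shows that $e(v)=o(1)$ is not enough.
- Below the threshold, can one efficiently decide whether a given topology admits few wrong nodes?
- Which topologies admit $o(n)$ wrong nodes when the nodes that are not planted use the Majority Algorithm?

## References

[1] D. Acemoglu, M. Dahleh, I. Lobel, A. Ozdaglar. Bayesian learning in social networks. *Rev. Econ. Stud.* 78, 2011.

[2] I. Arieli, F. Sandomirskiy, R. Smorodinsky. On social networks that support learning. arXiv:2011.05255.

[3] G. Bahar, I. Arieli, R. Smorodinsky, M. Tennenholtz. Multi-issue social learning. arXiv:1605.02489.

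[4] A. Banerjee. A simple model of herd behavior. *Quart. J. Econ.* 107, 1992.

[5] M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

[6] S. Bikhchandani, D. Hirshleifer, I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *J. Polit. Econ.* 100, 1992.

[7] A. Borodin, D. Dolev, F. Fich, W. Paul. Bounds for width two branching programs. *SIAM J. Comput.* 15, 1986.

[8] X. Chen. Comment on "Bayesian learning in social networks": social learning with bounded beliefs. arXiv:2612.33492.

[9] T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.* 40, 1969.

[10] K. Drakopoulos, A. Ozdaglar, J. Tsitsiklis. On learning with finite memory. *IEEE Trans. Inf. Theory* 59, 2013.

[11] W. Guo, E. Xiong, J. Gao. Robust sequential learning in random order networks. arXiv:2602.08953.

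[12] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[13] G. Hegedűs. Balancing sets of vectors. *Studia Sci. Math. Hungar.* 47, 2010.

[14] J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Trans. Inf. Theory* 21, 1975.

[15] K. Lu, J. Chong, M. Lu, J. Gao. Enabling asymptotic truth learning in a social network. arXiv:2410.04317.

[16] Y. Peres, M. Rácz, A. Sly, I. Stuhl. How fragile are information cascades? *Ann. Appl. Probab.* 30, 2020.

[17] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

[18] D. Sgroi. Optimizing information in the herd: guinea pigs, profits, and welfare. *Games Econ. Behav.* 39, 2002.

[19] S. Srinivasan. A robust version of Hegedűs's lemma, with applications. *STOC*, 2020.

[20] T. Sugano. Social learning on deterministic networks. arXiv:2612.21919.

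[21] W. P. Tay, J. Tsitsiklis, M. Win. Data fusion trees for detection: does architecture matter? *IEEE Trans. Inf. Theory* 54, 2008.

[22] F. Úradník, A. Wang, J. Gao. Maximizing truth learning in a social network is NP-hard. arXiv:2502.12704.

[23] J. Wan, Y. Xia, L. Li, T. Moscibroda. Information cascades on arbitrary topologies. arXiv:1604.07166.

## A Proofs for Arbitrary Topologies

### A.1 Proof of Lemma 3.4

Give each arm node its outgoing edge in its fork. Give every other node of $I\setminus\{z\}$ any outgoing edge into $I$. Such an edge exists because $I$ is final. The graph is acyclic, so these edges form a tree directed toward $z$.

Call a node *tall* if it ends an $\ell$-path of this tree. The tall nodes form a subtree containing $z$. The root of each fork has two tall predecessors in the tree, so this subtree has more than $g$ leaves.

For $g$ of these leaves, take an $\ell$-path of the tree ending at the leaf. These legs are disjoint, and each contains no tall node except its last. After a leaf, the tree path to $z$ visits only nodes with a tall predecessor, so it avoids the legs.

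It remains to check that such nodes lie in $I$. A tree node outside $I$ lies on an arm, and none of its ancestors is in $I$. Its subtree is therefore an initial part of its arm. This has at most $\ell$ nodes, so the node has no tall predecessor. ∎

### A.2 Proof of Lemma 4.2

Write the path as $x=x_0,x_1,\dots$. For each marked $x_i$ with $i\ge1$, choose a token $a_i\in T(x_i)\setminus T(x_{i-1})$ and an ancestor $y_i$ of $x_i$ that creates it. The tokens $a_i$ are distinct, and $y_i$ is not an ancestor of $x_{i-1}$.

Put $J=g(\ell B+1)$, $J'=g(2\ell+1)B$ and $\Gamma=JJ'$. Cut an initial part of the path into $J'$ consecutive blocks, each with $J$ marked nodes after its first node.

*Case 1: in some block, none of the $J$ creators $y_i$ descends from the block's first node $x'$.* For each of them, follow an arm from $a_i$ to $y_i$, and continue along any path to $x_i$. The first descendant of $x'$ on this route comes after $y_i$. Let $\lambda_i$ consist of the $\ell$ nodes just before it. This $\ell$-path avoids $I(x',z)$ and ends at a parent of a node of $I(x',z)$.

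Suppose that $u$ lies on $\lambda_i$. If $u$ is on the arm, then $a_i$ reaches $u$ in at most $\ell$ steps. This holds for at most $B$ indices $i$. Otherwise $u$ descends from $y_i$, so it is an ancestor of $x_i$ but not of $x_{i-1}$. This holds for at most one index.

Each $\lambda_i$ therefore meets at most $\ell B$ others, and we can greedily choose $g$ disjoint ones. They form a fan on $I(x',z)\subseteq I(x,z)$, and hence on $I(x,z)$.

*Case 2: every block has a creator $y_i$ that descends from its first node.* Take one from each block. These $J'$ nodes lie in $I(x,z)$, and each is a proper ancestor of the next. For each, take a fork whose two starts it creates. By the rule for creating tokens, no two of these forks share a start.

Every node of a fork is reached from one of its starts in at most $\ell$ steps. So each node lies in at most $B$ of the forks, and we can greedily choose $g$ disjoint ones. Now apply Lemma 3.4. ∎

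### A.3 Proof of Lemma 4.3

Put $\theta_j=\theta+j(W+1)$ and $M=\sqrt{\log n}$. For $1\le j\le R$, a *$j$-candidate* is a marked node of depth exactly $\theta_j$. Every node of depth at least $\theta_j$ descends from a $j$-candidate: take the $\theta_j$-th marked node on a path attaining its depth.

For each $j$-candidate $w$, fix a path attaining its depth. Let $x(w)$ be the marked node on this path that has exactly $W$ marked nodes after it. All depths in $I(x(w),w)$ lie in $(\theta_{j-1},\theta_j]$.

We select candidates in rounds $j=1,\dots,R$. A node of $H$ is *covered* once it descends from a selected candidate. The *weight* $\mathrm{wt}(u)$ is the current number of uncovered descendants of $u$ in $H$.

In round $j$, we repeatedly select any $j$-candidate $w$ such that:

- $I(x(w),w)$ is disjoint from the intervals already selected;
- $\mathrm{wt}(w)\ge\mathrm{wt}(x(w))/M$.

The round ends when no such candidate remains. At each selection, we *charge* every descendant of $x(w)$ that was uncovered just before it. A selection charges at most $M$ times as many nodes as it newly covers, so there are at most $Mn$ charges in total. The paths from $x(w)$ to $w$, for the selected $w$, satisfy part 1.

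Let $v$ have depth greater than $\theta_R$ and remain uncovered to the end. Let $f_j$ be the largest weight, at the end of round $j$, of a $j$-candidate that is an ancestor of $v$. Put $f_0=n$. Let $w$ attain $f_j$. For $j\ge2$, the node $x(w)$ descends from a $(j-1)$-candidate. Weights never increase, so for every $j$, at the end of round $j$,
$$1\le f_j=\mathrm{wt}(w)\le\mathrm{wt}(x(w))\le f_{j-1}.$$

Suppose that $v$ is not charged in round $j$. Then $I(x(w),w)$ meets no selected interval. Intervals from earlier rounds have smaller depths. A common node with an interval $I(x(w'),w')$ from round $j$ would make $v$ a descendant of $x(w')$, and $v$ would have been charged. Since the round ended, $w$ must violate the weight condition. Thus $f_j<f_{j-1}/M$.

This can happen in at most $\log n/\log M\le R/2$ rounds, so $v$ is charged at least $R/2$ times. The number of such nodes $v$ is at most
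$$2Mn/R\le n\log\log n/\sqrt{\log n}.\qquad∎$$

### A.4 Proof of Lemma 4.4

In this proof, distances and ancestors of marked nodes refer to the skeleton, restricted to the shallow nodes.

**Parameters.** Put $\eta'=\eta/4$. Choose $\Lambda\ge1$ such that every binomial variable with mean at least $\Lambda/2$ is less than $N$ with probability at most $\eta'$. Put
$$h=\Bigl\lceil\frac{4\Lambda B\ell}{\eta'}\Bigr\rceil,\quad \kappa=\Bigl\lceil\frac{B\Lambda}{\eta'}\Bigr\rceil,\quad J=\Bigl\lceil\frac1{\eta'}\Bigr\rceil,\quad t_0=\Bigl\lceil\frac{\ell\Lambda^2B\,2^h}{\eta'}\Bigr\rceil D .$$
Draw $t$ uniformly from $\{t_0\kappa,\dots,t_0\kappa^J\}$. Independently, draw $\rho$ uniformly from $\{2^{-1},\dots,2^{-h}\}$. Put $\delta=\Lambda/(\rho t)$. Then $t\ge2B$ and
$$\delta\rho=\Lambda/t,\qquad \ell\Lambda DB\,\delta\le\eta'. \tag{3}$$

**The algorithms.** Each shallow marked node is a *seed* with probability $\delta$. Each pair $(a,e)$ with $\mathrm{dist}(a,e)=\ell-1$ is *kept* with probability $\rho$. Given $t$ and $\rho$, these choices are independent.

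A marked node is *young* if its distance from the set of seeds is at most $\ell-1$. Its *age* is this distance plus one. A seed outputs its signal. A young node of age $j>1$ fixes a skeleton parent of age $j-1$, and outputs the AND of that parent's bit and its own signal.

A node $e$ of age $\ell$ thus outputs the AND of $\ell$ signals along a path from a seed $a(e)$. We use $e$ as a probe if $(a(e),e)$ is kept. The fixed parents lead from each young node to a unique seed, so probes with different seeds use disjoint signals.

A marked node that is not young is a relay if some skeleton parent is a used probe or a relay. It then outputs the OR of all such parents.

The busy nodes are the young nodes, the relays, and the shallow unmarked nodes $u$ for which $\pi(u)$ is young or a relay. Each of the latter copies its guide. This transmits the required bits along skeleton edges.

**Nodes with many ancestors.** Fix $t$, and let $u$ be marked with $m(u)\ge t$. We claim that $u$ is served with probability at least $1-3\eta'$.

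Let $w$ be the earliest ancestor of $u$ with $m(w)\ge t$, and let $\mathcal A$ be the set of ancestors of $w$. Then $t\le|\mathcal A|\le\ell t$. Neither $w$ nor $\mathcal A$ depends on $\rho$.

At least $t-B\ge t/2$ nodes $a\in\mathcal A$ have $\mathrm{dist}(a,w)\ge\ell$. For each, fix a shortest path $P_a$ to $w$, and let $e_a$ be its $\ell$-th node. Call $a$ *chosen* if it is a seed and $(a,e_a)$ is kept. We exclude three events.

(i) *Fewer than $N$ nodes are chosen.* Given $\rho$, the nodes are chosen independently, each with probability $\Lambda/t$. This event therefore has probability at most $\eta'$.

(ii) *For some chosen $a$, another seed reaches a node of $P_a$ in at most $\ell-1$ steps.* The path $P_a$ has at most $D$ nodes. By (3), this event has probability at most
$$\ell t\cdot(\Lambda/t)\cdot DB\delta\le\eta'.$$

(iii) *Some seed in $\mathcal A$ belongs to two kept pairs whose second nodes lie in $\mathcal A$.* Let $\nu_a$ count the nodes $e\in\mathcal A$ with $\mathrm{dist}(a,e)=\ell-1$. Then $\sum_a\nu_a\le B\ell t$. Given $\rho$, the probability is at most
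$$\sum_{a:\,\nu_a>0}\delta\min(1,\rho^2\nu_a^2)=\frac\Lambda t\sum_{a:\,\nu_a>0}\nu_a\min\Bigl(\rho\nu_a,\frac1{\rho\nu_a}\Bigr).$$
For each $\nu>0$, the sum of $\min(\rho\nu,1/(\rho\nu))$ over all powers of two $\rho$ is at most $4$. Averaging over $\rho$ bounds the probability by $4\Lambda B\ell/h\le\eta'$.

Suppose that none of these events occurs, and let $a$ be chosen. Since $P_a$ is a shortest path and no other seed is near it, $e_a$ is a used probe with seed $a$. All later nodes of $P_a$ are not young, so they are relays. Hence at least $N$ probes feed $w$. Since (iii) does not occur, all probes feeding $w$ have different seeds. Claim 3.3 shows that $w$, and therefore $u$, is served.

**Nodes with few ancestors.** Fix $t$, and let $u$ be marked with $m(u)\le t/\kappa$. It is young with probability at most $B\delta\le\eta'$. To be a relay, it needs a kept pair $(a,e)$ in which $a$ is a seed and $e$ is an ancestor of $u$. This has probability at most $B\,m(u)\Lambda/t\le\eta'$. So $u$ is busy with probability at most $2\eta'$.

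**Conclusion.** For a given marked node $u$, at most one of the $J$ values of $t$ satisfies $t/\kappa<m(u)<t$. Hence $u$ is both busy and unserved with probability at most $3\eta'+1/J\le\eta$. An unmarked node $u$ with tokens is busy only if $\pi(u)$ is busy, and is served if $\pi(u)$ is served. A node without tokens is never busy. This proves part 2.

For part 1, put $C_1=B\kappa^Jt_0/D$, which does not depend on $D$. If $r_\ell(v)\ge C_1D$, then (2) gives $m(\pi(v))\ge t$ for every value of $t$. So $v$ is served with probability at least $1-3\eta'$. ∎

## B Proofs for the General Lower Bound

### B.1 Proof of Lemma 5.2

We use induction along the order. Let $Y$ be the set of ancestors of $u$ whose distance to $u$ is at least $\ell$. If $Y$ is empty, then $c_u$ depends on at most $B$ signals.

Otherwise, two paths from $Y$ to $u$ that share only $u$ would contain an $\ell$-fork. By Menger's theorem, some proper ancestor $u'$ of $u$ therefore meets every path from $Y$ to $u$. The nodes that reach $u$ while avoiding $u'$ lie outside $Y$, so there are at most $B$ of them.

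Hence $c_u=\beta+\alpha\,c_{u'}$, where $\alpha$ and $\beta$ depend only on the signals of these nodes. Since $c_{u'}$ is a chain, so is $c_u$. ∎

### B.2 Proof of Lemma 5.3

Put $\nu=(1-p)/2$. Choose an integer $J$ so large that $\sigma=2(2p-1)/J$ is at most $\nu/(16B)$.

**Step 1: restrictions have low degree.** Let a random restriction $\rho$ treat the variables independently. It leaves each variable unset with probability $\sigma$, and sets it to each of $0$ and $1$ with probability at least $\nu$. We claim that, for every integer $h\ge0$,
$$\Pr\bigl[\deg(f|_\rho)>h+qB\bigr]\le2^{q-h}. \tag{4}$$

Complete each chain by putting $\alpha_k=0$ in its last position. Its value is $\beta_1+\dots+\beta_\tau$, where $\tau$ is the first index with $\alpha_\tau=0$. This sum has degree at most $B$.

Build a decision tree that handles the chains in turn. In the current chain, find the first $\alpha_i$ that is not identically $1$ under the current restriction. If it is identically $0$, move to the next chain. Otherwise query all its unset variables, which we call a *stage*, and repeat. At each leaf all $q$ indices $\tau$ are known. So $\deg(f|_\rho)$ is at most the depth of the tree plus $qB$.

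Suppose that the depth exceeds $h$. Follow a longest branch to the end of the first stage at which the number $d$ of queried variables exceeds $h$. For each stage, choose values of its variables that make its $\alpha_i$ equal to $0$, given $\rho$ and the earlier answers. Add all these values to $\rho$ to obtain $\rho'$. Then $\Pr[\rho]\le(\sigma/\nu)^d\Pr[\rho']$.

Record the following advice.

- For each queried variable, record its position among the variables of its $\alpha_i$, its answer on the branch, and whether it ends its stage. This gives at most $(4B)^d$ possibilities.
- Record the nondecreasing sequence of chains to which the stages belong. This gives at most $2^{d+q}$ possibilities.

The advice and $\rho'$ determine $\rho$. Suppose that the values of the earlier stages have been replaced by their answers. The function queried in the next stage is then the first $\alpha_i$ of the recorded chain that is not identically $1$. The advice identifies its queried variables and their answers, so decoding continues.

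The depth therefore exceeds $h$ with probability at most
$$\sum_{d>h}2^q(8B\sigma/\nu)^d\le2^{q-h}.$$
This proves (4).

**Step 2: an identity.** Let $d$ be a power of two, and let $P$ be a polynomial over $\mathbb F_2$ of degree at most $d$ in $4d$ Boolean variables. For every set $U$ of $3d$ variables,
$$P(\mathbf 1_U)=\sum_{S\subset U,\ |S|=d}P(\mathbf 1_S). \tag{5}$$
It suffices to check monomials. A monomial using a variable outside $U$ contributes $0$ to both sides. A monomial in $j\le d$ variables of $U$ contributes $1$ on the left and $\binom{3d-j}{2d}$ on the right. This coefficient is odd by Lucas's theorem, since $2d\le3d-j<4d$.

**Step 3: a small change of bias.** Let $y\in[1-p,p]$, and suppose that $\mu_y(f)\ge2^{-z}$ for an integer $z\ge q$. Put $h=q+z+1$. Let $d$ be the least power of two with $d\ge h+qB$, so that $d\le2(B+3)z$.

Independently for each variable, leave it unset with probability $\sigma$, set it to $1$ with probability $y-3\sigma/4$, and set it to $0$ otherwise. Both values have probability at least $\nu$.

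Put each unset variable into one of $4d$ blocks, uniformly and independently. For a set $S$ of blocks, let $x^S$ be the input that sets the blocks in $S$ to $1$ and the other blocks to $0$. If $|S|=3d$, the coordinates of $x^S$ are independent with bias $y$. If $|S|=d$, they are independent with bias $y-\sigma/2$.

Fix a set $U$ of $3d$ blocks. If $\deg(f|_\rho)\le d$ and $f(x^U)=1$, then (5) gives a set $S\subset U$ of size $d$ with $f(x^S)=1$. There are at most $2^{3d}$ such sets. By (4),
$$2^{-z}\le\mu_y(f)\le2^{-z-1}+2^{3d}\mu_{y-\sigma/2}(f).$$
Hence $\mu_{y-\sigma/2}(f)\ge2^{-(6B+20)z}$.

Starting from $y=p$ and $z=q$, apply Step 3 a total of $J$ times. The bias becomes $1-p$, and the lemma follows with $C'=(6B+20)^J$. ∎
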